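# Two biases, one budget: Sharp lower bounds for confounding strength without transportability

Claude

*Autonomous unpublished manuscript*

## Abstract

Comparing an observational study with a randomized trial gives a lower bound on the strength of hidden confounding, provided that treatment effects transport between the two populations. We drop this proviso and let the hidden variable drive both treatment choice, with strength $\Gamma$, and trial participation, with strength $\Lambda$. First, we determine exactly which pairs $(\Gamma,\Lambda)$ are compatible with the data. For arbitrary covariates and outcomes, the answer is a likelihood ratio bound in each arm and four explicit inequalities that link the arms. Then, we show that the two biases compete with each other. At propensity $1/2$, the strength $\Gamma^\star$ of an extremal confounder that is visible in the outcomes is recovered with no loss for every allowance $\Lambda<\sqrt{\Gamma^\star}$, and this threshold is exact. Finally, we characterize compatibility for any number of studies, with or without a trial, and give a finite-sample lower bound that converges to the sharp one.

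## 1 Introduction

After a drug is approved, most of the evidence about it comes from observational data, and the credibility of that evidence depends on how strong hidden confounding is. De Bartolomeis, Abad, Donhauser and Yang [1] showed that a randomized trial can bound this strength from below. If the trial's effect lies outside the sensitivity interval at level $\Gamma$, then confounding must be stronger than $\Gamma$.

The argument assumes transportability: given the measured covariates, the treatment effect is the same in both studies. However, the unrecorded traits that influence prescribing, such as frailty, also influence who enters a trial. The authors of [1] name this as their first limitation, because their test can mistake selection for confounding. They also ask what can be done with several observational studies and no trial.

The natural repair is to allow some selection and deduct it from the discrepancy in each arm. Confounding then has only the remainder to explain, and the lower bound falls quickly. This repair ignores the fact that one population must account for both arms. Selection can reinforce confounding among the treated only by opposing it among the controls.

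We work out the exact consequences of this constraint. Our contributions are the following.

- In Section 3.1, we find all testable implications of a trial and an observational study that share a hidden variable (Theorem 1). This gives the best possible lower bound on $\Gamma$ for each $\Lambda$.
- In Section 3.2, we show that some lower bounds need no correction for selection, and we find the exact threshold at which this ends (Theorem 2).
- In Section 3.3, we treat any number of studies, none of which has to be randomized (Theorem 3).
- In Section 3.4, we give a lower bound that is valid in finite samples, simultaneously over $\Lambda$, and consistent for the sharp bound (Theorem 4).

Section 4 shows how large the gain can be. In one example the true strength is 9, the arm-by-arm bound is 1.22, and the sharp bound is 9.

### 1.1 Related work

Trials have been used to detect bias in observational studies [3] and to bound it from below [1, 2]. Reading these bounds as statements about confounding requires transportability. Nontrivial upper confidence bounds are impossible without further assumptions [4]. Several observational studies can reveal confounding when causal mechanisms vary independently [5], which we do not assume.

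We measure confounding by the marginal sensitivity model [6], and selection by its analogue for generalization [8, 9]. For a single observational study, Dorn and Guo [7] showed that the worst cases of the two arms can be attained together. Recent work on simultaneous violations also proceeds arm by arm. Lanners et al. [10] bound arm-specific conditional means and discard parameter pairs that contradict the data. Wang [11] derives sharp transported distribution bounds under $(\Gamma,\Lambda)$ restrictions placed on each potential outcome separately, and notes that a joint restriction would define a different, generally narrower model. The factorization in [1] is such a joint model, and it is the one we solve.

Other work considers sources with a common population, which corresponds to $\Lambda=1$. Olivas-Martinez and Tchetgen Tchetgen [12] derive arm-wise compatibility restrictions across the strata of an instrument. Qi and Xiong [13] show that separately sharp bounds can fail to compose across environments with binary outcomes. Constraints that link the arms are also known for instruments [16, 17]. To our knowledge, neither the joint compatibility region with a population shift nor the threshold in Theorem 2 was known.

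Several of our tools are borrowed. Two-point extremal propensities appear in [7] and in differential privacy [18]. Theorem 1 is an analogue of Fine's completeness theorem [15] for the CHSH inequalities [14], and its single-arm step is an explicit instance of Blackwell's comparison of experiments [19]. Theorem 3 uses the idea behind fiber polytopes [20]. Theorem 4 uses the validity of arbitrary dual solutions [21] and sensitivity models centered at a working propensity score [22].

## 2 Setting and notation

We start with an observational study (os) and a randomized trial (rct). Each has covariates $X$, a hidden variable $U$, a treatment $T\in\{0,1\}$ and potential outcomes $Y(0),Y(1)$. All variables take values in standard Borel spaces, and only $(X,T,Y)$ is observed. Following [1], the full distributions factorize as

$$
P^\diamond_{\rm full}=P_{\rm det}\;P_{\rm inv}\;P^\diamond_{X,U,T},\qquad \diamond\in\{{\rm os},{\rm rct}\}. \tag{1}
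$$

Here $P_{\rm det}$ sets $Y=Y(T)$, and $P_{\rm inv}$ is the law of $(Y(0),Y(1))$ given $(X,U)$, which the studies share. We call a collection of full distributions of this form a *world*. The space of $U$ is unrestricted.

**Assumption 1 (Internal validity).** In the trial, $T$ is independent of $(X,U)$, and each arm has a known positive probability.

**Assumption 2 (Overlap).** For some $c>0$, we have $e_t(x):=P^{\rm os}(T=t\mid x)\ge c$ and $c\le dP^{\rm rct}_X/dP^{\rm os}_X\le 1/c$.

As in [1], the observational study may first be restricted to the support of the trial. We do not assume transportability.

Let $f_t$ and $g_t$ be the conditional densities of $Y$ given $X=x$ and $T=t$ in the observational study and in the trial, respectively. The reference measure is the average of these four laws. We often suppress $x$, and $\int$ then denotes integration over $y$.

### 2.1 Sensitivity analysis

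Two likelihood ratios describe the two biases:

$$
a_t(x,u)=\frac{P^{\rm os}(T=t\mid x,u)}{e_t(x)},\qquad r(x,u)=\frac{dP^{\rm rct}(u\mid x)}{dP^{\rm os}(u\mid x)}.
$$

**Definition 1 (Strengths).** A world has strengths at most $(\Gamma,\Lambda)$ if $r$ exists and, almost surely,

$$
1/\Gamma\le a_1/a_0\le\Gamma\qquad\text{and}\qquad 1/\Lambda\le r\le\Lambda .
$$

The smallest such values for the true world are denoted $\Gamma^\star$ and $\Lambda^\star$.

The first condition is the marginal sensitivity model used in [1]. The second is the same model applied to trial participation. Since $e_0a_0+e_1a_1=1$, the first condition is equivalent to

$$
a_t^-:=\frac1{e_t+\Gamma e_{1-t}}\;\le\; a_t\;\le\; a_t^+:=\frac{\Gamma}{\Gamma e_t+e_{1-t}} .
$$

**Definition 2 (Sharp lower bound).** A pair $(\Gamma,\Lambda)$ is *compatible* if some world with strengths at most $(\Gamma,\Lambda)$ satisfies Assumption 1 and reproduces the observed distributions. We set

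$$
\Gamma_\sharp(\Lambda)=\inf\{\Gamma\ge1:(\Gamma,\Lambda)\text{ is compatible}\}.
$$

Compatibility is preserved when either parameter grows. If $\Lambda^\star\le\Lambda$, then $\Gamma^\star\ge\Gamma_\sharp(\Lambda)$, and no larger function of the observed distributions has this property.

For comparison, the *arm-wise* bound $\Gamma_{\rm arm}(\Lambda)$ allows a separate world for each arm $t$. That world has to reproduce only the laws of $(X,T)$ and the pair $(f_t,g_t)$. This corresponds to the restrictions in [11].

## 3 Methodology

We study the null hypothesis $H_0(\Gamma,\Lambda)$ that the true strengths are at most $(\Gamma,\Lambda)$. The first step reduces the hidden variable to four types $(i,j)$. The index $i\in\{0,1\}$ is the arm that a patient favors. The index $j\in\{+,-\}$ records whether such patients are over- or under-enrolled in the trial. Put $a_{t,i}=a_t^+$ if $i=t$, put $a_{t,i}=a_t^-$ otherwise, and put $r_\pm=\Lambda^{\pm1}$.

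**Lemma 1.** *Let $\Gamma,\Lambda>1$. The pair $(\Gamma,\Lambda)$ is compatible if and only if there are measurable functions $\nu_{t,ij}(x,y)\ge0$ and $m_{ij}(x)$ such that, almost everywhere and for both $t$,*

$$
f_t=\sum_{i,j}a_{t,i}\,\nu_{t,ij},\qquad g_t=\sum_{i,j}r_j\,\nu_{t,ij},\qquad \int\nu_{t,ij}=m_{ij}. \tag{2}
$$

*Any such $m$ is a $2\times2$ probability table with row sums $\rho_i$ and column sums $\sigma_j$, where*

$$
\rho_i=\frac{\Gamma e_i+e_{1-i}}{1+\Gamma},\qquad \sigma_+=\frac1{1+\Lambda},\qquad\sigma_-=\frac{\Lambda}{1+\Lambda}. \tag{3}
$$

*Proof.* Take a world that shows compatibility, and work under $P^{\rm os}$. Given $(X,U)$, draw $I$ and $J$ independently of each other and of the potential outcomes, so that $E[a_{1,I}\mid X,U]=a_1$ and $E[r_J\mid X,U]=r$. We call this *rounding*. Since $e_0a_{0,i}+e_1a_{1,i}=1$, we also have $E[a_{0,I}\mid X,U]=a_0$. By (1), for every event $A$,

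$$
\int_Af_t=E\big[a_{t,I}1_A(Y(t))\mid X\big],\qquad \int_Ag_t=E\big[r_J1_A(Y(t))\mid X\big].
$$

Hence (2) holds when $\nu_{t,ij}$ is the density of $P^{\rm os}(Y(t)\in\cdot\,,I=i,J=j\mid X)$.

Conversely, integrating (2) gives $\sum m_{ij}a_{t,i}=\sum m_{ij}r_j=1$ for both $t$. These equations imply $\sum m_{ij}=1$ and (3). Let $U=(i,j)$ have conditional probability $m_{ij}$ in the observational study and $r_jm_{ij}$ in the trial. Set $P^{\rm os}(T=t\mid x,U)=e_ta_{t,i}$. Given $(X,U)$, draw the potential outcomes independently, with densities $\nu_{t,ij}/m_{ij}$. This world has the required strengths and reproduces the data. ∎

The same table $m$ appears in both arms. The arm-wise bound drops exactly this requirement.

### 3.1 The testable implications of $H_0(\Gamma,\Lambda)$

Let $\underline z_t\le\overline z_t$ be the two numbers $\Lambda/a_t^+$ and $1/(\Lambda a_t^-)$, in increasing order. Define the *demands* of arm $t$ by

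$$
D_t^+=\frac{\int(g_t-\overline z_tf_t)_+}{\Lambda-\overline z_ta_t^-},\qquad
D_t^-=\frac{\int(\underline z_tf_t-g_t)_+}{\underline z_ta_t^+-1/\Lambda}.
$$

These are functions of the observed distributions. Both denominators are positive when $\Gamma,\Lambda>1$.

**Theorem 1 (Complete characterization).** *Let $\Gamma,\Lambda>1$. The pair $(\Gamma,\Lambda)$ is compatible if and only if the following hold for almost every $x$. First, in each arm,*

$$
\frac{f_t}{\Lambda a_t^+}\le g_t\le\frac{\Lambda f_t}{a_t^-}\qquad\text{almost everywhere.} \tag{4}
$$

*Second, across the arms,*

$$
\begin{aligned}
D_0^++D_1^+&\le\sigma_+, &\qquad D_0^-+D_1^+&\le\rho_0,\\
D_0^-+D_1^-&\le\sigma_-, &\qquad D_1^-+D_0^+&\le\rho_1 .
\end{aligned} \tag{5}
$$

The proof is in Appendix A.1. Whenever the conditions hold, it constructs an explicit world with four hidden types.

To interpret (5), consider an outcome of arm $t$ whose likelihood ratio $g_t/f_t$ exceeds $\overline z_t$. Such an outcome requires patients who are over-enrolled in the trial and who also avoid arm $t$ in practice. The demand $D_t^+$ is the smallest mass of these patients that suffices. No type avoids both arms, and the over-enrolled types have total mass $\sigma_+$. The two arms therefore draw on one budget. The other three inequalities have similar interpretations.

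The same constraint improves the comparison of average effects on which [1] is based. For a table $m$ with margins (3), let $L_{t,m}$ take the value $r_j/a_{t,i}$ with probability $m_{ij}a_{t,i}$. Write $Q_{t,m}$ for its quantile function, and $F_t^{-1}$ for the quantile function of $f_t$.

**Proposition 1 (Sharp bound on the trial effect).** *Fix a covariate value, let the outcomes be real and bounded, and let $\Gamma,\Lambda>1$. Among worlds with strengths at most $(\Gamma,\Lambda)$ that reproduce the observational study, the largest average treatment effect in the trial is*

$$
\max_m\int_0^1\Big[Q_{1,m}(s)F_1^{-1}(s)-Q_{0,m}(1-s)F_0^{-1}(s)\Big]ds. \tag{6}
$$

*If both observational outcome laws are atomless, then (6) is strictly smaller than the arm-wise bound, which maximizes the two terms separately.*

The maximization is over one real parameter, and the lower endpoint follows by negating $Y$. Thus the joint attainability found in [7] always fails for continuous outcomes once both biases are allowed. The proof is in Appendix A.2.

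### 3.2 A lower bound that withstands selection

One might expect every increase in $\Lambda$ to weaken the lower bound on $\Gamma$. This is false below the threshold

$$
\Lambda_c(\Gamma,x)=\min_{t}\sqrt{a_t^+/a_t^-},
$$

which equals $\sqrt\Gamma$ when $e_1(x)=1/2$.

**Theorem 2 (Exact tolerance for selection).**

*(i) Let $(\Gamma,\Lambda)$ be compatible, with $\Gamma,\Lambda>1$. For almost every $x$ with $\Lambda\le\Lambda_c(\Gamma,x)$, and for all $z_t\in[\Lambda/a_t^+,\,1/(\Lambda a_t^-)]$,*

$$
\int(g_1-z_1f_1)_++\int(z_0f_0-g_0)_+\;\le\;\frac{z_0\Gamma-z_1}{1+\Gamma}. \tag{7}
$$

*(ii) Let $\Gamma^\star<\infty$, and let $S$ be a set of covariate values with positive probability. Suppose that on $S$ the true ratio $a_1/a_0$ takes only the values $\Gamma^\star$ and $1/\Gamma^\star$, and that for each $t$ it is almost surely a function of $(X,Y(t))$. If $\Lambda^\star\le\Lambda<\Lambda_c(\Gamma^\star,x)$ on $S$, then*

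$$
\Gamma_\sharp(\Lambda)=\Gamma^\star .
$$

*(iii) Conversely, consider any world in which $X$ takes finitely many values and $1<\Gamma^\star<\infty$. If $\Lambda>\Lambda^\star$ and $\Lambda>\Lambda_c(\Gamma^\star,x)$ for all $x$, then $\Gamma_\sharp(\Lambda)<\Gamma^\star$.*

*Proof of (i) and (ii).* The choice of $z_t$ gives $z_ta_t^-\le r_j\le z_ta_t^+$ for both $j$. Hence, for each type,

$$
(r_j-z_1a_{1,i})_++(z_0a_{0,i}-r_j)_+=1\{i=0\}\,(z_0a_0^+-z_1a_1^-).
$$

The selection ratio $r_j$ has cancelled. By (2) and subadditivity of the positive part, the left side of (7) is at most $\rho_0(z_0a_0^+-z_1a_1^-)$, which equals the right side.

For (ii), the true world shows that $\Gamma_\sharp(\Lambda)\le\Gamma^\star$. Suppose that $(\Gamma,\Lambda)$ is compatible for some $\Gamma<\Gamma^\star$. After increasing the parameters and shrinking $S$, we may assume that $1<\Gamma<\Gamma^\star$ and $1<\Lambda\le\Lambda_c(\Gamma,x)$ on $S$.

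Let $A_t$ be the set of values of $Y(t)$ that indicate $a_1/a_0=1/\Gamma^\star$. In the trial, $A_0$ and $A_1$ describe the same hidden event, so $\int_{A_1}g_1=\int_{A_0}g_0$. In the observational study, $\int_{A_1}f_1=1/(1+\Gamma^\star)$ and $\int_{A_0}f_0=\Gamma^\star/(1+\Gamma^\star)$. The left side of (7) is therefore at least $(z_0\Gamma^\star-z_1)/(1+\Gamma^\star)$. This exceeds the right side, which is strictly increasing in $\Gamma$, and we have a contradiction. ∎

Part (iii) is proved in Appendix A.3. The condition in (ii) covers the synthetic design of [1] when its outcome noise is set to zero. There $\Gamma^\star=5$, and the propensity score crosses $1/2$ inside the trial's support. Hence $\Gamma_\sharp(\Lambda)=5$ for every $\Lambda<\sqrt5$.

Part (i) needs no condition on the outcomes. Let $\Delta={\rm TV}(f_0,g_0)+{\rm TV}(f_1,g_1)$. Since $a_t^+a_t^-\le1$, the choice $z_0=z_1=1$ is allowed exactly when $\Lambda\le\min_ta_t^+$. This gives

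$$
\Delta\le\frac{\Gamma-1}{\Gamma+1}\qquad\text{whenever}\qquad 1-\frac1\Lambda\le\min(e_0,e_1)\Big(1-\frac1\Gamma\Big). \tag{8}
$$

For example, take a stratum with $e_1=1/2$ and $0<\Delta<1$. Applying (8) with $\Gamma$ just below $(1+\Delta)/(1-\Delta)$ shows that

$$
\Lambda^\star<1+\Delta\quad\Longrightarrow\quad\Gamma^\star\ge\frac{1+\Delta}{1-\Delta}.
$$

The first example of Section 4 attains equality with $\Lambda^\star=1$. So even exact transportability would give no better bound in terms of $\Delta$.

### 3.3 Several studies, with or without a trial

Now let $K$ studies satisfy (1) with a common $P_{\rm inv}$. Suppose that their propensity scores satisfy $e_{k,t}\ge c$, and that $w_k=dP_X^k/dP_X^1$ lies in $[c,1/c]$. A world has strengths at most $(\Gamma,\Lambda)$ if every trial is internally valid, every observational study has confounding strength at most $\Gamma$, and $P^k(U\in\cdot\mid x)\le\Lambda P^l(U\in\cdot\mid x)$ for all $k,l$. Definition 2 carries over.

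Define $a_{k,t}^\pm$ and $a_{k,t,i}$ as before from $e_{k,t}$, and set them to 1 for a trial. There are $N=4^K$ types $\omega=(i,j)\in\{0,1\}^K\times\{0,1\}^K$. Let $V_t(x)$ be the $K\times N$ matrix with entries

$$
V_{t,k\omega}=w_k\,e_{k,t}\,a_{k,t,i_k}\,\Lambda^{j_k}. \tag{9}
$$

Let $\mu$ be the average of the $K$ laws of $(X,Y)$. Let $p_t(x,y)\in[0,K]^K$ collect the $\mu$-densities of the measures $P^k(X\in dx,Y\in dy,T=t)$. Finally, for $\eta\in\mathbb R^N$, put

$$
\phi_t(\eta,p)=\min\{\langle\eta,\nu\rangle:\nu\ge0,\ V_t\nu=p\},\qquad
\Phi_x(\eta)=\int\big[\phi_1(\eta,p_1)+\phi_0(-\eta,p_0)\big]\,\mu(dy\mid x).
$$

**Theorem 3 (Any number of studies).** *Let $\Gamma,\Lambda\ge1$. There are finite sets $\mathcal E(x)\subset\mathbb R^N$, determined by $V_0(x)$ and $V_1(x)$ alone, such that $(\Gamma,\Lambda)$ is compatible if and only if both of the following hold:*

*(a) for both $t$, the vector $p_t(x,y)$ lies almost everywhere in the cone generated by the columns of $V_t(x)$;*

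*(b) for almost every $x$, we have $\Phi_x(\eta)\le0$ for all $\eta\in\mathcal E(x)$.*

Conditions (a) and (b) play the roles of (4) and (5). The same finite list works for every outcome space. The proof, in Appendix A.4, describes how to construct it.

The competition between the biases also persists without a trial.

**Proposition 2 (Two observational studies).** *Let $\Delta(x)$ be the sum, over the two arms, of the total variation distances between the studies' conditional outcome laws. Put $\theta_k=\min_ta_{k,t}^+$ and $\vartheta_k=\max_ta_{k,t}^-$. If $(\Gamma,\Lambda)$ is compatible, then for almost every $x$,*

$$
\Lambda\le\min(\theta_1/\vartheta_2,\ \theta_2/\vartheta_1)\quad\Longrightarrow\quad\Delta\le2\,\frac{\Gamma-1}{\Gamma+1}.
$$

*In particular, almost everywhere on the set where both propensity scores equal $1/2$,*

$$
\max(\Gamma,\Lambda)\ge\frac{2+\Delta}{2-\Delta}. \tag{10}
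$$

*Proof.* Condition on $x$ and work under $P^1$. Let $r$ be the density of the second law of $U$ with respect to the first. Round both treatment mechanisms as in Lemma 1, obtaining $\tilde a_{1,t}$ and $\tilde a_{2,t}$. Then

$$
2\Delta\le E\sum_t|\tilde a_{1,t}-r\tilde a_{2,t}|.
$$

The interval spanned by $\tilde a_{1,0},\tilde a_{1,1}$ contains $[\vartheta_1,\theta_1]$. The interval spanned by $r\tilde a_{2,0},r\tilde a_{2,1}$ contains $[r\vartheta_2,r\theta_2]$. By the hypothesis on $\Lambda$, the two intervals share a point. The triangle inequality through that point gives

$$
\sum_t|\tilde a_{1,t}-r\tilde a_{2,t}|\le|\tilde a_{1,1}-\tilde a_{1,0}|+r|\tilde a_{2,1}-\tilde a_{2,0}|=\frac{\Gamma-1}{\Gamma+1}\sum_t(\tilde a_{1,t}+r\tilde a_{2,t}).
$$

The equality holds because each rounded ratio $\tilde a_{k,1}/\tilde a_{k,0}$ is $\Gamma^{\pm1}$. The last sum has expectation 4, which proves the first claim. At propensity $1/2$ its hypothesis reads $\Lambda\le\Gamma$. Raising both parameters to their maximum then gives (10). ∎

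### 3.4 A statistical test and a finite-sample lower bound

We observe independent i.i.d. samples of sizes $n_1,\dots,n_K$. We also have working models $\hat e_k$ and $\hat w_k$, with $\hat w_1=1$, that are independent of these samples. Trial propensities are known.

**Assumption 3 (Working models).** For a known $\kappa\ge1$ and every $x$, the odds of $\hat e_k$ are within a factor $\kappa$ of those of $e_k$, and $\hat w_k/\hat w_l$ is within a factor $\kappa$ of $w_k/w_l$.

Some restriction of this kind is to be expected, since the case $\Gamma=\Lambda=1$ is a conditional independence hypothesis [23]. If Assumption 3 holds only with probability $1-\beta$, add $\beta$ to the error probability below.

Build $\hat V_t$ from (9) using $(\hat e,\hat w,\kappa\Gamma,\kappa\Lambda)$, and write $\hat v_{t,\omega}$ for its columns. A *witness* is a pair of measurable maps $\lambda_t(x,y)\in[-1,1]^K$ with finite range. It may be learned from separate data by any method. Define its offset and its statistic by

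$$
\hat b(x)=\max_\omega\frac{\sum_t\max_y\langle\lambda_t(x,y),\hat v_{t,\omega}(x)\rangle}{\sum_t\|\hat v_{t,\omega}(x)\|_1},\qquad
\hat S=\sum_{k=1}^K\hat E_k\big[\lambda_{T,k}(X,Y)-\hat b(X)\big],
$$

where $\hat E_k$ is the sample mean in study $k$. The test at level $\alpha$ rejects $H_0(\Gamma,\Lambda)$ if

$$
\hat S>\Big(8\log(1/\alpha)\sum_k1/n_k\Big)^{1/2}. \tag{11}
$$

To obtain a lower bound, fix a list of triples $(\Gamma_h,\Lambda_h,\lambda^h)$. For each $h\le\min_kn_k$, run test $h$ at level $\alpha/(h(h+1))$. Then set

$$
\hat\Gamma_{\rm LB}(\Lambda)=\max\big(\{1\}\cup\{\Gamma_h:\Lambda_h\ge\Lambda\text{ and test }h\text{ rejects}\}\big).
$$

**Theorem 4 (Validity and consistency).** *Suppose Assumption 3 holds.*

*(i) For every list and all sample sizes,*

$$
P\big(\hat\Gamma_{\rm LB}(\Lambda)\le\Gamma_\sharp(\Lambda)\text{ for all }\Lambda\ge1\big)\ge1-\alpha .
$$

*(ii) There is a list, depending only on $K$ and the sample spaces, with the following property. If $\min_kn_k\to\infty$, $\kappa\to1$, $\alpha\to0$ and $\log(1/\alpha)=o(\min_kn_k)$, then $\hat\Gamma_{\rm LB}(\Lambda)\to\Gamma_\sharp(\Lambda)$ in probability for every $\Lambda\ge1$.*

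The proof is in Appendix A.5. Because (i) is simultaneous, the analyst can report the whole curve and leave the choice of $\Lambda$ to the reader. The theorem needs no outcome model, no rate for $\kappa\to1$, and no relation between the sample sizes.

## 4 Synthetic examples

We solve two examples exactly, with the calculations given in Appendix B. There are no covariates, $U$ is a fair coin, and $Y(0)=Y(1)=U$. In the first observational study, $T=U$ with probability $\tau=\Gamma^\star/(1+\Gamma^\star)$, whatever the value of $U$. We take $\Gamma^\star>1$.

**A trial as the second study.** Suppose a trial is run in the same population. Then

$$
\Gamma_\sharp(\Lambda)=\begin{cases}\Gamma^\star,&\Lambda\le\sqrt{\Gamma^\star},\\[3pt]
\max\Big\{1,\dfrac{\Lambda(\Gamma^\star-\Lambda)}{\Lambda^2+\Lambda-1-\Gamma^\star}\Big\},&\Lambda\ge\sqrt{\Gamma^\star},\end{cases}
\qquad
\Gamma_{\rm arm}(\Lambda)=\max\Big\{1,\frac{1+\Gamma^\star}{\Lambda}-1\Big\}.
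$$

**No trial.** Suppose instead that the second study is observational, with $T=1-U$ with probability $\tau$. Then

$$
(\Gamma,\Lambda)\text{ is compatible}\iff\max(\Gamma,\Lambda)\ge\Gamma^\star,
\qquad
\Gamma_{\rm arm}(\Lambda)=\max\Big\{1,\frac{2(1+\Gamma^\star)}{1+\Lambda}-1\Big\}.
$$

Here either bias can explain the data alone, but no combination of two weaker biases can.

**Table 1.** Exact lower bounds when $\Gamma^\star=9$.

| Allowed selection $\Lambda$ | 1 | 2 | 3 | 4 | 5 | 8 | 9 |
|---|---|---|---|---|---|---|---|
| Trial, arm-wise | 9 | 4 | 7/3 | 3/2 | 1 | 1 | 1 |
| Trial, sharp | 9 | 9 | 9 | 2 | 1 | 1 | 1 |
| No trial, arm-wise | 9 | 17/3 | 4 | 3 | 7/3 | 11/9 | 1 |
| No trial, sharp | 9 | 9 | 9 | 9 | 9 | 9 | 1 |

In the second example, the arm-wise bound tends to 1 as $\Lambda$ increases to $\Gamma^\star$, while the sharp bound stays at $\Gamma^\star$. An arm-wise analysis can therefore miss essentially all of an arbitrarily strong confounder that the data certify.

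## 5 Discussion and future work

The analyst must still bound $\Lambda$, since strong enough selection explains any discrepancy with bounded likelihood ratios. Our model and that of [1] are not nested. They allow arbitrary shifts that preserve the conditional treatment effect, whereas we allow bounded shifts that may change it. The cross-arm inequalities also need not bind for a given dataset, and exact recovery in Theorem 2(ii) requires outcomes that reveal the confounder.

Several questions remain open. Theorem 3 uses exponentially many types, and we have no closed form beyond one trial and one observational study. Theorem 4 gives consistency but no optimal rate, and its power on real data has not been studied. Finally, Theorem 3 covers multi-site trials, where differences between sites bound $\Lambda$ from below. It would be useful to know when they can also justify an upper bound.

# Appendices

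## A Remaining proofs

### A.1 Proof of Theorem 1

Fix $x$, an arm $t$, and a nonnegative table $m$ with margins (3). Order the four vectors $(a_{t,i},r_j)$ by their slopes $r_j/a_{t,i}$, and call them $v_1,\dots,v_4$. Then $v_1=(a_t^+,1/\Lambda)$ belongs to cell $(t,-)$, and $v_4=(a_t^-,\Lambda)$ belongs to cell $(1-t,+)$. The slopes of $v_2$ and $v_3$ are $\underline z_t$ and $\overline z_t$, and they lie strictly between the slopes of $v_1$ and $v_4$. Index $m$ and $\nu$ in the same order.

**Claim.** The equations (2) for arm $t$ have a nonnegative solution if and only if (4) holds, $m_1\ge D_t^-$ and $m_4\ge D_t^+$.

*Necessity.* The vector $(f_t,g_t)=\sum_k\nu_kv_k$ lies in the cone generated by $v_1$ and $v_4$, which is (4). Only $v_4$ has slope above $\overline z_t$, and only $v_1$ has slope below $\underline z_t$. Therefore

$$
(g_t-\overline z_tf_t)_+\le(\Lambda-\overline z_ta_t^-)\,\nu_4,\qquad(\underline z_tf_t-g_t)_+\le(\underline z_ta_t^+-1/\Lambda)\,\nu_1 .
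$$

Integrating gives the two bounds on $m$.

*Sufficiency.* By (4), we can write $(f_t,g_t)(y)=\sum_k\nu_k^0(y)v_k$ with $\nu^0\ge0$, using only two adjacent vectors at each $y$:

- $v_1$ and $v_2$ where $g_t<\underline z_tf_t$;
- $v_3$ and $v_4$ where $g_t>\overline z_tf_t$;
- $v_2$ and $v_3$ elsewhere, or $v_2$ alone if these two are parallel.

Let $m^0=\int\nu^0$. Then $m_1^0=D_t^-$ and $m_4^0=D_t^+$. Put $\epsilon=m-m^0$, so that $\epsilon_1,\epsilon_4\ge0$. Both $\sum_km_kv_k$ and $\sum_km_k^0v_k$ equal $(1,1)$, so $\sum_k\epsilon_kv_k=0$.

If no entry of $\epsilon$ is negative, then $\epsilon=0$ and we are done. Otherwise, let $B\subseteq\{2,3\}$ index the negative entries. We write $\epsilon=\sum_{k\in B}\epsilon^{(k)}$, where each $\epsilon^{(k)}$ is a linear relation among $v_1,\dots,v_4$ whose only negative entry is $\epsilon^{(k)}_k=\epsilon_k$.

- If $|B|=1$, take $\epsilon^{(k)}=\epsilon$.
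- If $B=\{2,3\}$, let $\epsilon^{(k)}$ be the relation among $v_1,v_k,v_4$ with $k$-th entry $\epsilon_k$. Its other two entries are positive, because $v_k$ is a positive combination of $v_1$ and $v_4$. The difference $\epsilon-\epsilon^{(2)}-\epsilon^{(3)}$ is a relation between the independent vectors $v_1$ and $v_4$, so it vanishes.

For $k\in B$ we have $m_k^0\ge|\epsilon_k|>0$. Hence

$$
\nu(y)=\nu^0(y)+\sum_{k\in B}\frac{\nu_k^0(y)}{m_k^0}\,\epsilon^{(k)}
$$

is nonnegative, represents $(f_t,g_t)$, and integrates to $m$. This proves the claim.

**Joining the arms.** The two arms constrain complementary cells. By Lemma 1 and the claim, compatibility is equivalent to (4) together with the existence of a table with margins (3) such that, entrywise,

$$
\begin{pmatrix}m_{0+}&m_{0-}\\m_{1+}&m_{1-}\end{pmatrix}\ \ge\ D:=\begin{pmatrix}D_1^+&D_0^-\\D_0^+&D_1^-\end{pmatrix}.
$$

Summing rows and columns gives (5).

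Conversely, assume (5). Let $R_i\ge0$ and $C_j\ge0$ be the amounts by which the row and column sums of $D$ fall short of $\rho_i$ and $\sigma_j$. They have the same total $Z$. Take $m_{ij}=D_{ij}+R_iC_j/Z$ if $Z>0$, and $m=D$ otherwise. This table has margins (3) and dominates $D$.

Every construction above is an explicit formula on finitely many measurable cases. Hence $m$ and $\nu$ are measurable in $x$ and $(x,y)$, as Lemma 1 requires. ∎

### A.2 Proof of Proposition 1

Fix $m$. Choosing $\nu_t\ge0$ subject to the first and third equations of (2) is the same as choosing a coupling of two variables: a type with law $m_{ij}a_{t,i}$, and an outcome with law $f_t$. The second equation then defines a probability density $g_t$ with mean $E[L_{t,m}Y]$. By Lemma 1, the couplings of the two arms can be chosen freely.

By the rearrangement inequality, $E[L_{t,m}Y]$ is largest for the comonotone coupling and smallest for the antitone coupling. This gives (6). The maximum is attained because the objective is continuous in $m$.

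For strictness, parametrize the tables by $\xi=m_{0+}$, which ranges over a nondegenerate interval. Raising $\xi$ raises $m_{1-}$ and lowers the other two cells, all at the same rate. Thus, for $z\ge0$,

$$
\frac{d}{d\xi}E(L_{1,m}-z)_+=(\Lambda-za_1^-)_++(\Lambda^{-1}-za_1^+)_+-(\Lambda-za_1^+)_+-(\Lambda^{-1}-za_1^-)_+\ \ge0,
$$

by convexity of the positive part.

Take $\xi<\xi'$, with tables $m$ and $m'$, and put $\Psi(s)=\int_s^1(Q_{1,m'}-Q_{1,m})$. The identity

$$
\int_s^1Q_{1,m}=\min_{z\ge0}\{(1-s)z+E(L_{1,m}-z)_+\}
$$

shows that $\Psi\ge0$. The function $\Psi$ is continuous and vanishes at 0 and 1, because both variables have mean 1. It is not identically zero, because the two laws give different mass to their largest value. Integration by parts now gives

$$
\int_0^1(Q_{1,m'}-Q_{1,m})\,h=\int_0^1\Psi\,dh>0
$$

for every bounded, strictly increasing $h$.

If $F_1$ is atomless, we may take $h=F_1^{-1}$. So the first term of (6) is strictly increasing in $\xi$. The same argument for arm 0, with $h(s)=-F_0^{-1}(1-s)$, shows that the second term, including its sign, is strictly decreasing in $\xi$. The two terms have different unique maximizers, which proves the claim. ∎

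### A.3 Proof of Theorem 2(iii)

Evaluate the conditions of Theorem 1 at $(\Gamma^\star,\Lambda)$, in a fixed stratum. Condition (4) holds with a spare factor $\Lambda/\Lambda^\star>1$. We show that all four inequalities in (5) are strict.

Round the true world as in Lemma 1, and let $m$ be the law of $(I,J)$. Choose an arm $t$ with $\Lambda^2>a_t^+/a_t^-$. For this arm, $\overline z_t=\Lambda/a_t^+$ and $\underline z_t=1/(\Lambda a_t^-)$. Both $s=\overline z_ta_t^-$ and $s'=\underline z_ta_t^+$ lie in $(1/\Lambda,\Lambda)$. So does the true ratio $r$, because $\Lambda>\Lambda^\star$.

For every event $A$,

$$
\int_A(g_t-\overline z_tf_t)=E\big[(r-\overline z_ta_{t,I})1_A(Y(t))\big].
$$

The factor $r-\overline z_ta_{t,I}$ is negative when $I=t$. Therefore

$$
D_t^+\le E\Big[1\{I=1-t\}\frac{(r-s)_+}{\Lambda-s}\Big]<E\Big[1\{I=1-t\}\frac{r-1/\Lambda}{\Lambda-1/\Lambda}\Big]=m_{1-t,+}.
$$

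The strict inequality holds pointwise on $\{I=1-t\}$, an event of probability $\rho_{1-t}>0$. The final equality uses the conditional independence of $I$ and $J$. In the same way,

$$
D_t^-\le E\Big[1\{I=t\}\frac{(s'-r)_+}{s'-1/\Lambda}\Big]<E\Big[1\{I=t\}\frac{\Lambda-r}{\Lambda-1/\Lambda}\Big]=m_{t,-}.
$$

By Appendix A.1, the demands of the other arm are at most the remaining two cells. Each inequality in (5) contains one demand of arm $t$, so each is strict.

The demands and margins are continuous in $\Gamma>1$, and there are finitely many strata. Hence (4) and (5) still hold for some $\Gamma<\Gamma^\star$. ∎

### A.4 Proof of Theorem 3

Throughout, the entries of $V_t$ are bounded above and bounded away from zero.

**Step 1: reduction to types.** We show that compatibility is equivalent to the existence of measurable $\nu_t(x,y)\in\mathbb R_+^N$ with

$$
V_t\nu_t=p_t,\qquad\int\nu_0\,\mu(dy\mid x)=\int\nu_1\,\mu(dy\mid x)=:m(x). \tag{12}
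$$

Given a world, let $r_k=dP^k(u\mid x)/dP^1(u\mid x)$ and $\underline r=\min_kr_k$. The density of $P^k(dx,du,T=t)$ with respect to $P^1_{X,U}$ is $w_ke_{k,t}a_{k,t}r_k$. Round each treatment mechanism to its two extremes, and each $r_k/\underline r\in[1,\Lambda]$ to $\{1,\Lambda\}$, independently and without bias. This produces a random type $\omega$.

Under the measure $\underline r\,dP^1$, take the law of $(X,Y(t))$ on the event that the type is $\omega$. These measures satisfy the first equation of (12), so they have $\mu$-densities $\nu_{t,\omega}$. Their $X$-marginals do not depend on $t$, which is the second equation.

Conversely, given (12), set $P^k(dx,U=\omega,T=t)=V_{t,k\omega}\,m_\omega\,\mu_X(dx)$. Draw the potential outcomes independently, with densities $\nu_{t,\omega}/m_\omega$. This reproduces the data. The treatment probabilities are $e_{k,t}a_{k,t,i_k}$, and $P^k(U=\omega\mid x)=\Lambda^{j_k}m_\omega\,d\mu_X/dP_X^1$. So the world has strengths at most $(\Gamma,\Lambda)$.

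**Step 2: separation.** We show that (12) is solvable if and only if (a) holds and, for almost every $x$, $\Phi_x\le0$ on all of $\mathbb R^N$. Necessity follows from

$$
\Phi_x(\eta)\le\int\langle\eta,\nu_1-\nu_0\rangle\,\mu(dy\mid x)=0.
$$

For sufficiency, let $\mathcal N\subset L^2(\mu)^{2N}$ be the set of nonnegative pairs $(\nu_0,\nu_1)$ with $V_t\nu_t=p_t$. It is convex, closed and uniformly bounded, hence weakly compact. It is nonempty by (a): at each point, take the first basic feasible solution in a fixed ordering of the column subsets. This choice is measurable.

The image of $\mathcal N$ under $(\nu_0,\nu_1)\mapsto\int(\nu_1-\nu_0)\,\mu(dy\mid x)$ is convex and weakly compact in $L^2(\mu_X)^N$. Suppose it misses zero. Then some $\eta(\cdot)\in L^2(\mu_X)^N$ satisfies $\int\langle\eta,\nu_1-\nu_0\rangle\,d\mu>0$ throughout $\mathcal N$. Choose $\nu_1$ and $\nu_0$ pointwise as the first optimal basic solutions for the costs $\eta$ and $-\eta$. This gives $\int\Phi_x(\eta(x))\,\mu_X(dx)>0$, a contradiction.

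**Step 3: finitely many inequalities suffice.** Fix $x$. Let $B$ be a set of columns that forms a basis of the column space of $V_t$. Expand each column as $v_{t,\omega}=\sum_{\beta\in B}\gamma_\beta v_{t,\beta}$, and consider its reduced cost $\eta_\omega-\sum_{\beta\in B}\gamma_\beta\eta_\beta$. This is a linear form in $\eta$. As $t$, $B$ and $\omega$ vary, the nonzero forms cut $\mathbb R^N$ into finitely many closed, full-dimensional polyhedral cones.

Take $\eta$ in the interior of one such cone $C$, and take any feasible $p$. The program defining $\phi_1(\eta,p)$ is bounded, so it has a feasible basis with nonnegative reduced costs. These costs stay nonnegative on $C$. The same basic solution is therefore optimal throughout $C$, and $\eta\mapsto\phi_1(\eta,p)$ is linear on $C$. The same argument applies to $\eta\mapsto\phi_0(-\eta,p)$.

Thus $\Phi_x$ is linear on each cone. Let $\mathcal E(x)$ be the union of finite generating sets of the cones. Then $\Phi_x\le0$ on $\mathbb R^N$ if and only if $\Phi_x\le0$ on $\mathcal E(x)$. ∎

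### A.5 Proof of Theorem 4

The maximum over $y$ in the offset is universally measurable, so all expectations below are defined.

**Part (i).** Suppose $(\Gamma,\Lambda)$ is compatible. Take a world that shows this. By Assumption 3, its treatment odds are within a factor $\kappa\Gamma$ of the working odds. Moreover, the numbers $w_kr_k/\hat w_k$ are within a factor $\kappa\Lambda$ of one another. The rounding in Step 1 of Appendix A.4 therefore gives (12) with $\hat V_t$ in place of $V_t$. Hence

$$
E\hat S=\sum_t\int\langle\lambda_t-\hat b\mathbf 1,p_t\rangle\,d\mu
\le\sum_\omega\int m_\omega\sum_t\Big[\max_y\langle\lambda_t,\hat v_{t,\omega}\rangle-\hat b\,\|\hat v_{t,\omega}\|_1\Big]d\mu_X\le0 .
$$

Since $|\hat b|\le1$, each observation's score lies in $[-2,2]$. By Hoeffding's inequality, (11) has probability at most $\alpha$.

A union bound over $h$ shows that, with probability at least $1-\alpha$, every rejected pair $(\Gamma_h,\Lambda_h)$ is incompatible. By monotonicity, such a pair satisfies $\Gamma_h\le\Gamma_\sharp(\Lambda)$ for all $\Lambda\le\Lambda_h$.

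**Part (ii).** If $\Gamma_\sharp(\Lambda)=1$, part (i) suffices. Otherwise, fix $1\le\Gamma<\Gamma_\sharp(\Lambda)$, so that $(\Gamma,\Lambda)$ is incompatible. Call

$$
\sum_t\int\langle\lambda_t-b\mathbf 1,p_t\rangle\,d\mu
$$

the *value* of a witness, where $b$ is its offset computed from $V_t$.

*A witness with positive value.* We construct nonempty measurable menus $M_t(x)$ inside one finite subset of $\mathbb Q^K$, together with choices $\lambda_t(x,y)\in M_t(x)$, such that

$$
\sum_t\max_{\lambda\in M_t(x)}\langle\lambda,v_{t,\omega}(x)\rangle\le0\ \text{ for all }x,\omega,\qquad\sum_t\int\langle\lambda_t,p_t\rangle\,d\mu>0. \tag{13}
$$

Because $V_t\ge0$, rounding $\lambda$ down preserves any constraint $V_t^\top\lambda\le\eta$. So dual vectors may be taken rational.

Suppose first that (a) fails in arm $t$. By Farkas' lemma and countability, there is one rational $\lambda$ with $V_t(x)^\top\lambda\le0$ and $\langle\lambda,p_t(x,y)\rangle>0$ on a set of positive measure. Use $\lambda$ on this set and 0 elsewhere, and use 0 in the other arm. Let each menu contain 0, and let $M_t(x)$ also contain $\lambda$ whenever $V_t(x)^\top\lambda\le0$. This gives (13).

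Suppose instead that (a) holds. Since $\Phi_x$ is continuous, Appendix A.4 gives one rational $\eta$ with $\Phi_x(\eta)>0$ on a set $S$ of positive measure. Put $\eta_1=\eta$ and $\eta_0=-\eta$. By linear programming duality,

$$
\phi_t(\eta_t,p_t)=\sup\{\langle\lambda,p_t\rangle:\lambda\in\mathbb Q^K,\ V_t^\top\lambda\le\eta_t\}.
$$

Enumerate $\mathbb Q^K$, starting with a vector negative enough to be feasible for every $x$ and $t$. On $S$, let $M_t(x)$ consist of the feasible vectors among the first $q$. Off $S$, let $M_t(x)=\{0\}$. Choose $\lambda_t(x,y)$ to maximize $\langle\lambda,p_t(x,y)\rangle$ over the menu. By monotone convergence, (13) holds for large $q$.

In either case, rescaling by a positive rational number gives a witness with $b\le0$ and positive value.

*A countable family suffices.* Fix a countable generating algebra $\mathcal A$ for the covariate space. Fix a countable generating algebra $\mathcal B$ for the space of $(x,y)$ that contains the cylinders over $\mathcal A$.

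Approximate the menus by $\mathcal A$-simple menus, and the $\lambda_t$ by $\mathcal B$-simple maps. The approximations can be chosen to agree with the originals outside sets of arbitrarily small measure. Wherever a new map falls outside its new menu, replace its value by the first element of that menu.

The resulting witness is $\mathcal B$-simple and rational-valued. Its offset is at most 0 where both menus are unchanged, and at most 1 elsewhere. Since $p_t$ is bounded, its value is positive once the approximation is fine enough.

*Conclusion.* Let the list enumerate all triples consisting of rational $\Gamma_h,\Lambda_h\ge1$ and a rational-valued $\mathcal B$-simple witness. The offset, and hence the value, is continuous under uniform perturbations of $V_t$. So some triple with $\Gamma_h\ge\Gamma$ and $\Lambda_h\ge\Lambda$ has positive value at its own parameters.

As $\kappa\to1$, the matrices $\hat V_t$ converge uniformly to $V_t$. The statistic $\hat S$ for this triple therefore converges in probability to a positive number, while its threshold tends to zero. Hence $P(\hat\Gamma_{\rm LB}(\Lambda)\ge\Gamma)\to1$. Since $\Gamma<\Gamma_\sharp(\Lambda)$ was arbitrary, part (i) with $\alpha\to0$ completes the proof. ∎
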